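# The Approximability of Soft k-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft clustering lets a point belong to several clusters at once. In the soft k-means problem of Aggarwal and Krishnan, a point chooses a center with probability proportional to $(\text{distance})^{-2/m}$, where $0<m<1$, and pays its expected squared distance. The known approximation ratios are polynomial in $k$. One obstacle is that an additional center can raise the cost.

In this paper, we give a $(1+\epsilon)$-approximation in quasi-polynomial time for every fixed $m$. It works for any $k$ and any dimension, and it uses no extra centers. Hard k-means is APX-hard in the same setting. We then let $m$ be part of the input and show that the best polynomial-time ratio is $2^{\Theta(\sqrt{\log k})}$, unless NP has quasi-polynomial algorithms. The lower bound holds in the plane. Both algorithms extend to the cash register and moving window models of data streams.

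## 1 Introduction

Clustering asks for a few centers that represent a large set of points. In *hard* k-means, every point pays its squared distance to the nearest center. In *soft* clustering, a point $x$ has a distribution $u(x)$ over the centers. Aggarwal and Krishnan [1] asked how well one can minimize the resulting expected cost,

$$\Phi=\sum_{x\in\mathcal X}\sum_{i=1}^k u_i(x)\,d(x,c_i)^2,\qquad u_i(x)=\frac{d(x,c_i)^{-2/m}}{\sum_j d(x,c_j)^{-2/m}}. \tag{1.1}$$

They showed that optimal hard centers are $O(k^{m/(1-m)})$-competitive. From this they derived algorithms for the *cash register* model, where all points seen so far are clustered, and for the *moving window* model, where only recent points count.

It is natural to ask whether a polynomial loss is necessary. Standard methods do not answer this, because (1.1) is not monotone in the set of centers. Every center attracts membership from distant points, so centers that serve one region well can make another region expensive.

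### 1.1 Our Contributions

Our first result is an approximation scheme for every fixed $m$ (Theorem 5.1). It runs in quasi-polynomial time, in $\mathbb R^d$ for arbitrary $d$ and in every finite metric. Thus the soft problem has a guarantee that the hard problem cannot have, unless NP has randomized quasi-polynomial algorithms.

Our second result concerns polynomial time when $m$ may vary. Let

$$\Gamma=\min\{k^{m},\,2^{1/m}\}.$$

We achieve the ratio $O(\min\{k^m,2^{O(1/m)}\log k\})$ (Theorem 6.1). Under the Exponential Time Hypothesis (ETH), the ratio $\Gamma^{1-\delta}$ is impossible whenever $\Gamma$ grows faster than every power of $\log k$ (Theorem 6.2). The worst case over $m$ is therefore $2^{\Theta(\sqrt{\log k})}$. For small $m$, the reduction to hard clustering is essentially optimal.

A secondary result carries both algorithms to the two streaming models (Theorem 7.1). We leave open whether the scheme for fixed $m$ can be made polynomial.

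## 2 Previous Work

To our knowledge, the bound of [1] is the best previous ratio for (1.1) with general $k$. The same expected-distance objective appears in location theory as the gravity p-median model [14].

Bezdek's fuzzy k-means [6] has the same memberships, but raises them to the power $1+m$ in the cost. That objective never exceeds the hard cost and decreases when centers are added. Blömer, Brauer and Bujna gave approximation schemes for it when $k$ is constant [7], as well as coresets [8].

Hard k-means is APX-hard [5]. Recent work achieves the ratio $3+\ln2+\epsilon$ [2], and approximation schemes exist in fixed dimension [13, 16].

We use several known ideas. Dynamic programming over a random dissection was applied to clustering in [4], and small samples were used to summarize dense interactions in [3]. From [12, 13] we take the idea of comparing the optimum with a reference solution and recovering the budget by deleting unmatched centers. Section 6 uses filtering [11] and the round-or-cut method [10]. The rank-based distribution in Lemma 4.1 is familiar from small-world routing [21], and Lemma 4.2 adapts the covering proof of the Hardy–Littlewood maximal inequality. Section 7 combines sensitivity sampling [20], merge-and-reduce [19] and suffix-preserving coresets [22].

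## 3 Problem Definition and Known Results

### 3.1 Soft k-means

The distinct data points $x\in\mathcal X$ have weights $w_x\ge1$ of total $n$, and $|\mathcal X|>k\ge2$. A *solution* is a nonempty multiset of at most $k$ centers, and OPT is the infimum of the cost. In $\mathbb R^d$, requiring exactly $k$ centers gives the same infimum, since surplus centers can be sent far away. Logarithms are to base 2.

Put $p=2/m$ and $q=p-2>0$. We write $a\lesssim b$ for $a\le2^{O(p)}b$. We treat multisets as measures. The total mass of $\mu$ is $|\mu|$, and its mass within distance $r$ of $z$ is $\mu[z,r]$. Define

$$A_{z,t}(\mu)=\sum_c\mu(c)\max\{t,d(z,c)\}^{-q}=\int_t^\infty\mu[z,r]\,q\,r^{-q-1}\,dr. \tag{3.1}$$

Define $B_{z,t}$ in the same way with $p$ in place of $q$, and let $\Phi_{z,t}=A_{z,t}/B_{z,t}$. We omit $t$ when it is zero. The cost is then $\Phi(C)=\sum_xw_x\Phi_x(C)$, where $\Phi_x(C)=0$ for $x\in C$.

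Differentiation, together with $A_{z,t}\ge t^2B_{z,t}$, shows that $\Phi_{z,t}$ is nondecreasing in $t$. Splitting the centers at distance $\tau\ge t$ gives

$$\Phi_{z,t}(C)\le\tau^2+A_{z,\tau}(C)/B_{z,t}(C). \tag{3.2}$$

Taking $\tau=k^{1/p}d(x,C)$ sharpens the bound of [1]:

$$d(x,C)^2\le\Phi_x(C)\le2k^m\,d(x,C)^2. \tag{3.3}$$

By Markov's inequality, if $\tau^2\ge2\Phi_z(C)$, then the centers within distance $\tau$ of $z$ supply at least half of $B_z(C)$.

### 3.2 Known results

1. Weighted hard k-means has a deterministic polynomial-time constant-factor approximation, with centers taken from the data or from a given candidate set [18].
2. In an $N$-point metric, choose $i$ uniformly from $\{1,\dots,\lceil\log N\rceil\}$ and put each point in $Y$ independently with probability $2^{-i}$. Then $\mathbb E|d(z,Y)-d(z',Y)|=\Omega(d(z,z')/\log N)$ for all $z,z'$, where the difference is zero if $Y$ is empty [9].
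3. It is NP-hard to distinguish planar point sets that can be covered by $\kappa$ unit discs from those that cannot be covered by $\kappa$ discs of radius $3/2$ [15].

## 4 Adding, Moving and Deleting Centers

In this section, we prove three lemmas used by both algorithms. All multisets of centers have $O(k)$ elements.

The first lemma shows how extra copies of existing centers offset the harm done by unwanted centers. Let $P_C$ be the linear, mass-preserving map that spreads a unit of mass at $z$ over $C$, giving the $i$-th nearest element a share proportional to $1/i$.

**Lemma 4.1.** *If $x\notin C$ and $\tau^2\ge2\Phi_x(C)$, then for every measure $\mu$,*
$$A_{x,\tau}(\mu)\lesssim\log k\cdot\Phi_x(C)\,B_x(P_C\mu).$$

*Proof.* Let $a=\max_{t\ge\tau}\mu[x,t]/C[x,3t]$. By (3.1), $A_{x,\tau}(\mu)\le3^qaA_x(C)$.

Let $c\in C$ be within $\tau$ of $x$. Seen from any location within $t\ge\tau$ of $x$, its rank is at most $C[x,3t]$. It therefore receives mass $\Omega(a/\log k)$. Such centers supply half of $B_x(C)$, so $B_x(P_C\mu)=\Omega(a/\log k)B_x(C)$. □

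The second lemma compares $C$ with another multiset $C'$. The *gap* $g_c$ of $c\in C$ is its distance to the nearest other element of $C$. It is zero for a repeated center. Let $\delta_c=d(c,C')$. Call $c$ *tight* if $\delta_c<g_c/4$, and *loose* otherwise. The *partner* of a tight $c$ is a nearest element of $C'$. The center $c$ is then the unique nearest element of $C$ to its partner, so partners are distinct.

**Lemma 4.2.** *Suppose that at most $J$ elements of $C$ are loose and at most $J$ elements of $C'$ are not partners. Then all but $J/16$ elements $c\in C$ are **good**, meaning that*
$$\Phi_{c,t}(C)\lesssim\log k\cdot\Phi_x(C')\quad\text{whenever } t\le\delta_c\text{ and }d(x,c)<t/2.$$

*Proof.* We may assume $\delta_c>0$. Put $\tau^2=2\Phi_c(C')$ and

$$a=\max_{t\ge\tau}\frac{C[c,t]}{C'[c,3t]},\qquad b=\max_{\delta_c\le s\le\tau}\frac{C'[c,s]}{C[c,3s]}.$$

By (3.1) and Markov's inequality, $A_{c,\tau}(C)\lesssim aA_c(C')$ and $B_c(C')\lesssim bB_{c,\delta_c}(C)$. So (3.2) gives $\Phi_{c,\delta_c}(C)\lesssim(1+ab)\Phi_c(C')$. Also $\Phi_c(C')\lesssim\Phi_x(C')$ when $d(x,c)<\delta_c/2$. It suffices to show that, for $\lambda\ge4$, only $O(J\log k/\lambda)$ centers have $ab>\lambda$.

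Let $t$ and $s$ attain the two maxima. The $t$-ball around $c$ contains at most $C'[c,3t]$ tight centers. The $s$-ball contains at most $C[c,3s]$ partners. Recall that any finite family of balls has a disjoint subfamily whose triples cover its union.

If $a\le2$, the $s$-ball contains at least $(\lambda/2-1)C[c,3s]$ non-partners. A disjoint subfamily shows that there are at most $J/(\lambda/2-1)$ such centers.

Now consider the centers with $2^i<a\le2^{i+1}$, for one of the $O(\log k)$ values $i\ge1$. Each $t$-ball contains at least $(2^i-1)C'[c,3t]$ loose centers. Hence the union $W$ of these balls contains at most $2J/2^i$ elements of $C'$. Each $s$-ball lies in $W$ and satisfies $C[c,3s]\le2^{i+1}C'[c,s]/\lambda$. A disjoint subfamily of the $s$-balls shows that there are at most $4J/\lambda$ such centers. □

The third lemma concerns two ways of editing a set $D$ of elements of $C$.

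- *Deletions.* Call $D$ *deletable* if there is an injection $\pi:D\to C\setminus D$ with $d(c,\pi(c))\le2g_c$. Put $t_c=g_c/8$.
- *Shifts.* Each $c\in D$ has a target $\pi(c)$ at distance $t_c<g_c/4$.

For $U\subseteq D$, let $C_U$ be the result of deleting, or respectively shifting, the elements of $U$. Put

$$\Psi_x=\Phi_x(C)+\sum_{c\in D:\ d(x,c)<t_c/2}\Phi_{c,t_c}(C).$$

The *term* of a center $c$ in $\Phi_x(C)$ is $d(x,c)^{-q}/B_x(C)$.

**Lemma 4.3.** *(a) If $|C|\ge2$, every subset of $C$ contains a deletable set of at least a quarter of its size.*

*(b) For either kind of edit, and $x$ not on a center or target, there are numbers $\gamma_x(c)\ge0$ with $\sum_{c\in C}\gamma_x(c)\lesssim\Psi_x$ such that the following holds for all $U\subseteq D$. The term in $\Phi_x(C_U)$ of $c$, or of its shifted copy, is at most $\gamma_x(c)$, and*
$$\Phi_x(C_U)\le\Phi_x(C)+\sum_{c\in U}\gamma_x(c).$$

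*Proof.* (a) Take a maximal family of disjoint pairs $(c,c')$ with $c$ in the subset, $c'\in C$ and $d(c,c')\le2g_c$. Every unpaired element of the subset has a paired nearest neighbor. Two of them cannot share this neighbor, since they could then be paired. So the subset has at most four elements per pair.

(b) Call $c\in D$ *special* if $d(x,c)<g_c/16$ for deletions, or $d(x,c)<g_c/2$ for shifts. At most one center $c_0$ is special, and it is the nearest one to $x$.

Shifting any other center changes its distance from $x$ by a factor in $[1/2,3/2]$. Deleting any other center $c$ leaves $\pi(c)$ within distance $33\,d(x,c)$. These edits together therefore multiply each term by at most $2^{O(p)}$.

Let $C_0$ result from editing $c_0$ alone, or let $C_0=C$ if no center is special. We claim that $\Phi_x(C_0)\lesssim\Psi_x$.

- If $d(x,c_0)<t_{c_0}/2$, then $A_x(C_0)\lesssim A_{c_0,t_{c_0}}(C)$ and $B_x(C_0)\gtrsim B_{c_0,t_{c_0}}(C)$. For a deletion, the nearest neighbor of $c_0$ makes up for the lost summand of $B$.
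- Otherwise the edit is a shift that at most triples $d(x,c_0)$. Then $\Phi_x(C_0)\le9d(x,c_0)^2+3^p\Phi_x(C)\lesssim\Phi_x(C)$.

So the bound on terms holds when $\gamma_x(c)$ is $2^{O(p)}$ times the sum of the terms of $c$ in $C$ and in $C_0$. Let $G=\sum_c\gamma_x(c)$, and let $u$ be the total membership of $x$ in $U$ under $C$. If $u\ge1/2$, then $\Phi_x(C_U)\le2uG$. Otherwise the unedited terms sum to at most $\Phi_x(C)/(1-u)\le\Phi_x(C)+2uG$. Adding $2G$ times the membership of $c$ to $\gamma_x(c)$ completes the proof. □

In particular, $\Phi_x(C_U)\lesssim\Psi_x$. For deletions in $\mathbb R^d$, this extends by continuity to points $x\in C$.

## 5 An Approximation Scheme for Soft k-means

In this section, $m$ is fixed, hidden constant factors may depend on it, and $\epsilon$ is sufficiently small.

**Theorem 5.1.** *There is a randomized algorithm that, with probability at least $2/3$, finds at most $k$ centers of cost at most $(1+\epsilon)\mathrm{OPT}$. Its running time is $\exp\big((\epsilon^{-1}\log n)^{O(1/m^2)}\big)$ times a polynomial in the input length. This holds in $\mathbb R^d$ for every $d$, and in every metric with at most $n$ given candidate locations.*

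Applied to the metric $\sqrt{d(\cdot,\cdot)}$, the theorem also covers the gravity p-median problem with any power-law decay exponent above 1, when up to $k$ facilities may be opened and may share a site.

We cut the space at random and let the two sides make separate decisions about centers close to a cut. Such a collection of decisions is called a plan. We show that a plan can be repaired into a solution, that a cheap plan exists, and that one can be found by dynamic programming.

### 5.1 Discretization

Let $Z$ be the soft cost of a constant-factor hard solution. Then $\mathrm{OPT}\le Z\le O(k)\mathrm{OPT}$. Put $R=\sqrt Z(n/\epsilon)^K$ and $\eta=\sqrt Z(\epsilon/n)^K$ for a large constant $K$. Regard data points and candidates as distinct objects, and replace the distance between distinct objects by $\min\{d,R\}+\eta$.

Consider a solution of cost at most $4Z$ in either metric. Every point has a center within $2\sqrt Z$, so centers beyond $R$ contribute negligibly to $A_x$ and $B_x$. Adding $\eta$ changes $\Phi_x$ by a factor $1\pm O(\epsilon)$, unless $x$ has a center within $\eta/\epsilon$. In that case both values are $O(k\eta^2/\epsilon^2)$ by (3.3). Hence the two total costs agree within a factor $1\pm O(\epsilon)$.

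In $\mathbb R^d$ we also need a finite candidate set. Let $\mathcal U$ consist of the normalized differences of data points. We first list unit vectors so that every unit $v$ has a listed $v'$ with $|\langle u,v-v'\rangle|\le3\epsilon$ for all $u\in\mathcal U$.

If $d=O(\epsilon^{-2}\log n)$, take an $\epsilon$-net of the sphere. Otherwise, a random unit vector $g$ has $|\langle u,g\rangle|\le\epsilon$ for all $u\in\mathcal U$ with high probability. Start from $v'=0$. While some $u$ has $\langle u,v-v'\rangle>\epsilon$, replace $v'$ by the projection of $v'+\epsilon u$ onto the unit ball. Each step lowers $\|v-v'\|^2$ by at least $\epsilon^2$, so there are $n^{O(1/\epsilon^2)}$ possible outcomes. List all of them, each completed to a unit vector by adding $tg$ with $|t|\le2$.

The candidates are the data locations and the points $x+rv'$, where $r$ is a power of $1+\epsilon$ in $[\epsilon\eta,2R]$. Write any center as $c=x_0+rv$, with $x_0$ its nearest data point. If $r<\epsilon\eta$, replace it by $x_0$. If $r>R$, first reduce $r$ to $R$, which changes no truncated distance. For $x=x_0+Du$ we have

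$$\|x-c\|^2=D^2+r^2-2rD\langle u,v\rangle,\qquad\|x-c\|\ge\max\{r,D/2\}.$$

Rounding $r$ and $v$ therefore changes every distance to the data by a factor $1\pm O(\epsilon)$.

After scaling, we have a finite metric with distances in $[1,\Delta]$. Let $N$ bound both $\Delta$ and the number of objects, so that $\log N\le\epsilon^{-O(1)}\log n$. Given any solution $S$, we will find with probability at least $1/2$ a solution of cost at most

$$(1+O(\epsilon))\mathrm{OPT}+O(\epsilon)\Phi(S). \tag{5.1}$$

Every solution is within a factor $\Delta^2$ of optimal. So $O(\log N)$ rounds, each using the best solution found so far as $S$, prove the theorem after rescaling $\epsilon$.

### 5.2 Random cuts and plans

There is a phase for each scale $T=\Delta,\Delta/2,\dots$ with $T\ge1$. Each phase has $\Theta(\log^2N)$ independent levels. Let $H=O(\log^3N)$ be the total number of levels, and let $T_\ell$ be the scale of level $\ell$. Put

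$$L=\Theta(H\log k),\qquad\alpha=\frac{\epsilon}{H^2L},\qquad\beta=\frac{\epsilon^2\alpha^q}{(HL)^2},$$

where the constant in $L$ is sufficiently large.

At level $\ell$, draw $Y$ as in Section 3.2 and draw $t$ uniformly from $[0,T_\ell]$. Let $\phi_\ell(z)=\min\{d(z,Y),T_\ell\}-t$, a 1-Lipschitz function. Let $s(z)\in\{+,-\}^H$ list the signs of the $\phi_\ell(z)$. We say that $z$ is *cut at level $\ell$* if $|\phi_\ell(z)|\le\beta T_\ell$, which has probability at most $2\beta$. It is *cut* if this happens at some level.

Sign strings of length at most $H$ form a binary tree. A node $v$ of length $\ell-1$ splits at level $\ell$, and we put $r_v=\alpha T_\ell$. A node *admits* $z$ if it disagrees with $s(z)$ only at levels where $z$ is cut.

Apply result 2 of Section 3.2 to the metric $\min\{d,T_\ell\}$. Two objects at distance above $T_\ell/2$ get opposite signs at level $\ell$, with neither cut there, with probability $\Omega(1/\log N)$. So the following event has probability at least $0.9$, and we abandon the round if it fails.

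**(E)** Objects admitted by a common node that splits at level $\ell$ are within distance $T_\ell$. Each leaf admits at most one object.

A *plan* assigns a number $y(z,\sigma)\in\{0,\dots,k\}$ to every candidate $z$ and every leaf $\sigma$ that admits $z$. For any leaf $\sigma$, define a leaf $\sigma[z]$ admitting $z$ as follows. Copy $\sigma$ until the first level at which it disagrees with $s(z)$ and $z$ is not cut, and copy $s(z)$ from that level on. The *view* of $\sigma$ is the multiset $V_\sigma(z)=y(z,\sigma[z])$.

For a node $v$, put

$$e_v=\sum|y(z,\sigma)-S(z)|,\qquad e'_v=\sum y(z,\sigma),$$

where both sums run over cut candidates $z$ and leaves $\sigma$ below $v$ that admit them. Let $j(x)$ count the levels with $|\phi_\ell(x)|\le(H+3)\alpha T_\ell$. Define

$$\operatorname{size}(y)=\sum_{z\text{ not cut}}y(z,s(z))+\sum_{z\text{ cut}}S(z)+2e_{\rm root},$$

$$\operatorname{value}(y)=\sum_xw_x\,L^{j(x)}\,\frac{A_x(V_{s(x)})+3\sum_ve'_v\,r_v^{-q}}{B_x(V_{s(x)})}.$$

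The inner sum runs over the proper ancestors $v$ of $s(x)$. The value is infinite if some data point has an empty view.

### 5.3 From a plan to a solution

**Lemma 5.2.** *A plan $y$ of size at most $k$ can be converted into a solution of cost at most $\operatorname{value}(y)$, in time polynomial in $N$ and $2^H$.*

*Proof.* Let $V_v$ be the pointwise maximum of the views of the leaves below $v$. Put $\bar e_v=\min\{e_v,e'_v\}$, and let $v_1,v_2$ be the children of $v$. Note that $\bar e_{v_1}+\bar e_{v_2}\le\bar e_v$.

We claim that $V_v-V_{v_1}$ is supported on locations admitted by $v_2$ and has mass at most $\bar e_v$. If $v$ does not admit $z$, then $\sigma[z]$ is the same for all $\sigma$ below $v$. If only $v_1$ admits $z$, then every such $\sigma[z]$ is a leaf below $v_1$ that admits $z$. In both cases the difference is zero. In the remaining case, a positive difference equals $y(z,\sigma)-y(z,\sigma')$ for two distinct leaves below $v$ that admit $z$. Then $z$ is cut, and its contribution to either $e_v$ or $e'_v$ bounds the difference.

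We construct multisets $\nu_v$ of extra copies from the leaves upward, and put $C_v=V_v+\nu_v$. At height $h$ we maintain two properties:

- $|\nu_v|\le h\bar e_v/H$;
- every point of $\nu_v$ is within $hr_v$ of a location admitted by $v$.

At a leaf, $\nu_v=0$. The first property gives $|C_v|\le|V_{\rm root}|+e_{\rm root}\le\operatorname{size}(y)\le k$.

Let $v$ split at level $\ell$, and write $r=r_v$ and $C_i=C_{v_i}$. The centers unknown to the first child are $\mu_1=V_v-V_{v_1}+\nu_{v_2}$, of mass at most $2\bar e_v$. Define $\mu_2$ symmetrically. Let $\mu$ be the part of $\mu_1+\mu_2$ lying in the zone $|\phi_\ell|\le(H+1)r$.

Let $P$ be the average of the maps $P_{C_i}$ over the nonempty $C_i$. If $\mu=0$, take $\nu=0$. Otherwise put

$$\xi=\sum_{i\ge0}\Big(\frac P{8H}\Big)^i\mu,\qquad\theta(c)=\Big(1-\frac{d(c,\operatorname{supp}\mu)}r\Big)_+^p,\qquad\nu=\Big\lfloor\frac{\theta\cdot P\xi}{8H}\Big\rfloor.$$

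The series lets the new copies offset one another as well as $\mu$, and $\theta$ confines them near the cut. We have $|\xi|\le8\bar e_v$ and $|\nu|\le\bar e_v/H$. So $\nu_v=\nu_{v_1}+\nu_{v_2}+\nu$ has both properties. Since $\xi=\mu+P\xi/(8H)$, we also have $\mu+\nu\le\theta\xi$.

Let $s(x)$ be below $v_1$, and recall that $C_v=C_1+\mu_1+\nu$. The multiset $\mu_1$ reaches at most $(H+1)r$ into the side of $v_1$, as measured by $\phi_\ell$. Hence its part outside the zone is at distance at least $r$ from $x$. If $|\phi_\ell(x)|>(H+3)r$, the same is true of all of $\mu_1+\nu$, and

$$\Phi_x(C_v)\le\Phi_x(C_1)+3\bar e_vr^{-q}/B_x(C_1). \tag{5.2}$$

For the other points $x$, put $\tau^2=2\Phi_x(C_1)$. We show that

$$A_{x,\tau}(\mu+\nu)\lesssim H\log k\cdot\Phi_x(C_1)B_x(C_v)+\log k\cdot\bar e_vr^{-q}. \tag{5.3}$$

This is immediate if $\tau\ge r$, so let $\tau<r$. We have $\theta(c)\lesssim\theta(x)+\min\{1,d(x,c)/r\}^p$, and the same with $x$ and $c$ exchanged. Using the first inequality, then Lemma 4.1 and the second inequality, we get

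$$\begin{aligned}
A_{x,\tau}(\theta\xi)&\lesssim\theta(x)A_{x,\tau}(\xi)+|\xi|r^{-q}\\
&\lesssim\log k\cdot\Phi_x(C_1)\big(B_x(\theta\cdot P_{C_1}\xi)+|\xi|r^{-p}\big)+|\xi|r^{-q}.
\end{aligned}$$

The measure $P_{C_1}\xi$ is supported on $C_1$, so $\theta\cdot P_{C_1}\xi\le16H(\nu+C_1)\le16HC_v$. Together with $\Phi_x(C_1)\le r^2$, this proves (5.3).

By (3.2) and (5.3), inequality (5.2) holds for these points with its right side multiplied by $L$. We apply these bounds along the path from $s(x)$ to the root, on which $B_x$ never decreases. This gives $\Phi(C_{\rm root})\le\operatorname{value}(y)$. □

### 5.4 A good plan exists

**Lemma 5.3.** *With probability at least $0.7$, event (E) holds and some plan of size at most $k$ has value at most (5.1).*

*Proof.* Let $O$ be optimal and compare it with $C'=S$. Let $J$ be $k$ minus the number of tight centers of $O$. The hypothesis of Lemma 4.2 holds with this $J$.

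We first free $J_0=\lfloor\epsilon J/\log k\rfloor$ centers. If $k-|O|\ge J/2$, let $O_1=O$. Otherwise, more than $J/2$ centers are loose, and at least $J/4$ of them are good. These contain a deletable set of size at least $J/16$. Its elements satisfy $t_c\le\delta_c$, so

$$\Psi_x\lesssim\Phi_x(O)+\log k\cdot\Phi_x(S). \tag{5.4}$$

Delete $J_0$ of them uniformly at random. By Lemma 4.3, some outcome $O_1$ has cost at most (5.1). In both cases $|O_1|\le k-J_0$, and $O_1$ does not depend on the cuts.

Tight centers remain tight, so Lemma 4.2 applies to $O_1$ with the same $J$. Let $D$ consist of the good tight centers of $O_1$, with their partners as shift targets. Then (5.4) holds for these shifts, with $O_1$ in place of $O$.

For $c\in O_1$, let $i(c)$ count the levels at which $c$ is cut or, if $c\in D$, its partner is cut. Put $X_c=2^{i(c)}-1$. Shift every $c\in D$ with $i(c)>0$, and call the result $O'$. The plan is $y(z,\sigma)=O'(z)$. All its views equal $O'$.

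*Size.* We have $\operatorname{size}(y)\le|O'|+3e_{\rm root}$. At cut locations, the centers coming from $D$ cancel against their partners. So only the elements of $O_1\setminus D$ and $S\setminus\pi(D)$ contribute to $e_{\rm root}$, and there are at most $3J$ of them. A location cut at $i$ levels is admitted by $2^i$ leaves, and $\mathbb E\,2^i\le(1+2\beta)^H$. Therefore $\mathbb E\,e_{\rm root}=O(JH\beta)$. With probability at least $0.9$, the integer $3e_{\rm root}$ is at most $\epsilon J/\log k$, and hence at most $J_0$.

*Value.* Under (E), the locations counted in $e'_v$ are within $T_\ell=r_v/\alpha$ of every $x$ with $s(x)$ below $v$. By Lemma 4.3, the contribution of $x$ to the value is at most

$$w_xL^{j(x)}\Big(\Phi_x(O_1)+7H\alpha^{-q}\sum_cX_c\,\gamma_x(c)\Big).$$

The levels are independent. Each raises $j(x)$ with probability at most $2(H+3)\alpha$, and raises $i(c)$ with probability at most $4\beta$. Hence

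$$\mathbb E\,L^{j(x)}=1+O(\epsilon),\qquad\mathbb E\big[L^{j(x)}X_c\big]\le\big((1+4\beta L)^H-1\big)\,\mathbb E\,L^{j(x)}=O(HL\beta).$$

By (5.4) and the choice of $\beta$, the sum of these upper bounds exceeds $\Phi(O_1)$ by $O(\epsilon)(\Phi(O_1)+\Phi(S))$ in expectation. The excess is nonnegative, so Markov's inequality bounds it with probability $0.9$. □

### 5.5 Finding a plan

**Lemma 5.4.** *Under (E), we can find a plan whose value is within $1+O(\epsilon)$ of the minimum over plans of size at most $k$, and whose size is at most $k$, in time $\exp((\epsilon^{-1}\log N)^{O(p^2)})$.*

*Proof.* Let $u$ be a node of length $\ell\ge1$. Its *observers* are the data points $x$ with $s(x)$ below the sibling of $u$. For each $z$ admitted by $u$ and not cut at level $\ell$, let $E_u$ contain $y(z,\sigma)$ copies of $z$, where $\sigma$ is $u$ followed by the remaining signs of $z$. Then $V_{s(x)}$ is the sum of the $H$ multisets $E_u$ that $x$ observes. Each $E_u$ is a sum of contributions from the leaves below $u$.

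A *sketch* is a list of $b=O(\beta^{-p}(H/\epsilon)^2\log N)$ candidates of equal weight, with total weight in $\{0,\dots,k\}$. Two measures *agree for $u$* if their values of $A_x$ and $B_x$ are within a factor $1+\epsilon/H$ for all observers $x$. The distances from observers to $E_u$ lie in $[\beta T_\ell,T_\ell]$, and $|E_u|\le k$ in a plan of size at most $k$. By sampling and Chernoff's bound, every part of $E_u$ has a sketch that agrees with it even within $\sqrt{1+\epsilon/H}$.

A state of the dynamic program at $v$ specifies the following. Here $u$ ranges over the non-root nodes on the path to $v$, including $v$.

1. A sketch of $E_{u'}$ for the sibling $u'$ of each $u$, and the value $e'$ of every proper ancestor of $v$.
2. For each $u$, a sketch of the contribution to $E_u$ from the leaves below $v$.
3. The value $e'_v$, and the contribution of these leaves to the size.

The children inherit item 1 and the value $e'_v$. Each child also receives the other child's sketch of its own multiset $E$. Each sketch in item 2 must agree, for its $u$, with the sum of the two corresponding sketches of the children. The numbers in item 3 must add up exactly.

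A leaf admits at most one object. If it is a candidate, we try every value of $y$ and check items 2 and 3. If it is a data point $x$ and the leaf is $s(x)$, we evaluate its contribution to the value from item 1. We minimize the sum of these contributions subject to the size bound.

Every plan of size at most $k$ has consistent states. In any consistent choice of states, each sketch in item 1 is accurate within $(1+\epsilon/H)^H$. So the computed value is within $1\pm O(\epsilon)$ of the value of the plan. There are $N^{O(Hb+H^2)}$ states, and $1/\beta=(\epsilon^{-1}\log N)^{O(p)}$. □

Lemmas 5.2–5.4 give (5.1), which proves Theorem 5.1.

## 6 The Best Ratio in Polynomial Time

In this section, $m$ is part of the input and all $O(\cdot)$ constants are absolute.

### 6.1 The algorithm

**Theorem 6.1.** *Soft k-means in $\mathbb R^d$ has a deterministic algorithm with ratio $O(\min\{k^m,2^{O(1/m)}\log k\})$. Its running time is bounded by one polynomial in the input length for all $m$.*

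*Proof.* The ratio $O(k^m)$ follows from (3.3). For the other ratio we may assume $p=O(\log k)$. By trying $O(\log k)$ values, we may also assume that we know $Z$ with $\Phi(O)\le Z\le4\,\mathrm{OPT}$ for some solution $O$. Let $\Lambda=2^{O(p)}\log k$ be sufficiently large.

Let $r$ range over the powers of two from $r_0=\Theta(\sqrt{Z/(nk)})$ to $\sqrt Z$. Define $h^*_{x,r}=1$ if $d(x,O)\ge r$, and $h^*_{x,r}=0$ otherwise. Coordinates for larger $r$ are taken to be zero.

Given a vector $h$ with entries in $[0,1]$, we either find a solution of cost $\lesssim\Lambda Z$, or find a linear inequality that holds for $h^*$ and fails for $h$. All powers of distances may be rounded within a factor 2, so these inequalities have polynomial bit length. The ellipsoid method [17] then finds a solution in polynomial time, since the inequalities cannot become infeasible.

*Choosing locations.* Let $\rho_x$ be the largest $r$ with $h_{x,r}>1/64$. If there is none, put $\rho_x=r_0/2$ and call $x$ *trivial*. Scan the points by increasing $\rho_x$, and add $x$ to $S$ if $d(x,S)>16\rho_x$. By (3.3), trivial points cost $O(Z)$ in total under any $O(k)$ centers that include $S$.

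For $c\in S$, let $r_c$ be the largest power of two not exceeding $g_c/4$. Then $r_c>g_c/8>2\rho_c$. For a variable vector $h'$, define

$$f_c(h')=h'_{c,r_c},\qquad f(h')=\sum_{c\in S}f_c(h'),\qquad J(h')=k-|S|+2f(h')+1.$$

If $|S|=1$, put $f_c=0$. We have $f_c(h)\le1/64$. If $f_c(h^*)=0$, then $c$ is tight with respect to $O$. So $h^*$ satisfies $|S|-f(h')\le k$, and we may assume that $h$ does too. Fix the number $J=J(h)\ge f(h)+1$. Note that $|S|$, $J$ and $J(h^*)$ are all $O(k)$.

*Choosing multiplicities.* For nontrivial $x$, put $b_x=B_{x,\rho_x}(S)$. Let $\tau$ range over the powers of two in $[\rho_x,3\sqrt Z]$. Let $b$ range over $b_x,2b_x,4b_x,\dots$, up to a sufficiently large multiple of $kb_x$. Consider the following system in a measure $\nu$ on $S$ and variables $a_{x\tau b}\ge0$:

$$\sum_{\tau,b}a_{x\tau b}=h'_{x,\rho_x},\qquad\sum_{\tau,b}a_{x\tau b}(b-b_x)\le B_{x,\rho_x}(\nu),\qquad|\nu|\le J+J(h'), \tag{6.1}$$

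$$\sum_{x,\tau,b}w_xa_{x\tau b}\Big(\tau^2+\frac{A_{x,\tau}(S+\mu)}b\Big)\le\Lambda Z\quad\text{for all }\mu\text{ on }S\text{ with }|\mu|=J. \tag{6.2}$$

It suffices to impose (6.2) for point masses, so this is a linear system of polynomial size.

We show that it is feasible for $h'=h^*$. By the minimax theorem, it is enough to satisfy (6.2) for one given $\mu$. Let $S^-$ be the loose part of $S$, and let $O^-$ consist of the non-partners in $O$. Obtain $\nu$ by moving the mass of $O^-+P_O(\mu+S^-)$ to nearest points of $S$. Then $|\nu|\le J+J(h^*)$.

Suppose $h^*_{x,\rho_x}=1$. Moving $o\in O$ to its nearest point of $S$ leaves it within $2d(x,o)+16\rho_x\le18\,d(x,o)$ of $x$. A partner is moved to its own tight center. Therefore

$$B_{x,\rho_x}(S+\nu)\gtrsim B_x(O)+B_x\big(P_O(\mu+S^-)\big).$$

Choose $\tau$ with $2\Phi_x(O)\le\tau^2<8\Phi_x(O)$, and the largest $b\le B_{x,\rho_x}(S+\nu)$. The partner of a tight $c$ is within $3\max\{\tau,d(x,c)\}$ of $x$, so $A_{x,\tau}(S-S^-)\lesssim A_x(O)$. Lemma 4.1 now gives $A_{x,\tau}(S+\mu)/b\lesssim\log k\cdot\Phi_x(O)$. Setting $a_{x\tau b}=1$ for these choices proves feasibility.

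If the system is infeasible for $h$, Farkas' lemma gives the required inequality. Otherwise, take a feasible point and let $C=S+\lfloor\nu/16\rfloor$. Then $|C|\le|S|+J/8$ and $S+\nu\le17C$. For nontrivial $x$, (6.1) puts mass at least $1/128$ on pairs $(\tau,b)$ with $b\le128B_{x,\rho_x}(S+\nu)$. By (3.2) and (6.2), $\Phi(C)=O(\Lambda Z)$. If $|C|\le k$, we are done.

*Restoring the budget.* Otherwise $k+1\le|S|+J/8$. This gives $f(h)\ge7J/16$. Also $|C|-k\le f(h)+J/8\le2J$.

Using the gaps in $C$, put $t_c=g_c/8$. The *price* of $c$ is $\Phi_{c,t_c}(C)$ times the data weight at distance less than $t_c/2$ from $c$. Repeated centers have price zero. Call $c$ *expensive* if its price exceeds $\Lambda Z/J$. We claim that $h^*$ satisfies

$$\sum_{c\text{ expensive}}f_c(h')\le(J+J(h'))/8. \tag{6.3}$$

Tight centers of $S$ that are not repeated remain tight in $C$. So Lemma 4.2 applies to $C$ and $O$ with the bound $J+J(h^*)$, and at most $(J+J(h^*))/16$ centers are not good. A good, unrepeated $c$ with $f_c(h^*)=1$ has $\delta_c\ge r_c>t_c$. The balls that define the prices are disjoint, so these centers have total price $\lesssim Z\log k$. At most $J/16$ of them are expensive, which proves the claim.

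We may therefore assume that $h$ satisfies (6.3). The other centers then carry at least $3J/16$ of $f(h)$, so there are at least $12J$ of them. By Lemma 4.3, we can delete $|C|-k$ of them and obtain a solution of cost $\lesssim\Phi(C)+2\Lambda Z$. □

### 6.2 The lower bound

**Theorem 6.2.** *Let $m=m(k)\in(0,1)$ be rational and computable in time polynomial in $k$. Let $\Gamma(k)=\min\{k^m,2^{1/m}\}$, and fix $0<\delta<1$. If $\Gamma(k)=(\log k)^{\omega(1)}$ and ETH holds, then no polynomial-time algorithm has ratio $\Gamma(k)^{1-\delta}$. This holds in the plane, with weights given in unary. If $\Gamma(k)\ge2^{(\log k)^{\Omega(1)}}$, it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.*

*Proof.* Take an instance $Q$ of the disc covering problem of Section 3.2, with $s$ points and $\kappa<s$ discs. Shorten to 4 every longer gap between consecutive coordinates, in both directions. This preserves both covering questions and places $Q$ in a square of side $4s$.

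Choose the least $k\ge2s$ with $\Gamma(k)^\delta\ge10^6s^3$. Put $M=k-\kappa$ and $R=M^{1/q}$. Then $q>2$ and $R^2\ge M^m\ge\Gamma/2$, so $700s\le R\le k$.

Give the points of $Q$ weight 1. Add $M$ *anchors*, spaced $1/M$ apart on a segment, each of weight $\lceil9M^2R^2\rceil$. Place the segment so that every location within distance 1 of an anchor is at distance between $R$ and $1.05R$ from every point of $Q$. The instance has size polynomial in $k$ and the length of $Q$.

Suppose that $\kappa$ unit discs cover $Q$. Use their centers and the anchors. The anchors cost nothing. A point $x\in Q$ at distance $t\le1$ from its nearest center pays at most $t^p(\kappa t^{-q}+MR^{-q})\le s$. So $\mathrm{OPT}\le s^2$.

Suppose instead that $\kappa$ discs of radius $3/2$ cannot cover $Q$, and consider any solution. If some anchor has no center within $1/(3M)$, the cost is at least $R^2$. Otherwise, choose one such center for each anchor. These $M$ centers are distinct, so some $x\in Q$ is farther than $3/2$ from all the remaining centers.

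The chosen centers contribute $B\ge M(1.05R)^{-p}=R^{-2}1.05^{-p}$ to $B_x$. The others contribute at most $s\,1.5^{-p}$. Since $(1.5/1.05)^2>2$,

$$\Phi_x\ge\frac{R^2B}{B+s\,1.5^{-p}}\ge\frac12\min\Big\{R^2,\frac{2^{1/m}}s\Big\}\ge\frac{\Gamma}{4s}.$$

The two cases differ by a factor of at least $\Gamma/(4s^3)>\Gamma^{1-\delta}$. Under the first growth condition, $k=2^{s^{o(1)}}$. Under the second, $k=s^{\operatorname{polylog}s}$. An algorithm with the stated ratio would contradict the corresponding assumption. □

Taking $m=1/\lceil\sqrt{\log k}\rceil$ for the lower bound, we obtain the first statement below. The second follows because $\Gamma=k^m$ when $m\le1/\sqrt{\log k}$.

**Corollary 6.3.** *Unless NP has quasi-polynomial algorithms, the best polynomial-time ratio for soft k-means, as a function of $k$, is $2^{\Theta(\sqrt{\log k})}$. Under ETH, if $\omega(\log\log k/\log k)\le m\le1/\sqrt{\log k}$, the ratio $O(k^m)$ given by hard k-means cannot be improved to $k^{(1-\delta)m}$ for any fixed $\delta>0$.*

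## 7 Streaming Soft k-means

Both algorithms accept weighted points, so it remains to summarize a stream. Let the stream consist of at most $n$ points of $\{1,\dots,\Delta\}^d$.

**Theorem 7.1.** *In one pass, we can maintain $k^{2+m}d\,\epsilon^{-2}\operatorname{polylog}(nd\Delta/(\epsilon m))$ weighted, time-stamped points such that the following holds with high probability. At every time and for every window length, a $\rho$-approximate solution for the stored points in the window yields a $(1+\epsilon)\rho$-approximate solution for the window.*

*Proof.* Keep the $k+1$ most recently seen distinct points. They solve every window with at most $k$ distinct points. All other windows have $\mathrm{OPT}\ge1/2$.

Deleting a center that is farther than $\sqrt{\Phi_x}$ from every $x$ does not raise the cost. We may therefore restrict centers to a ball of radius $\operatorname{poly}(nd\Delta)$. As in Section 5.1, rounding them to a grid of spacing $(\epsilon m/n)^{O(1)}$ changes the cost by a factor $1\pm\epsilon$ and an additive $\epsilon$. So it suffices to preserve, on every suffix, the costs of $\exp(O(kd\log(nd\Delta/(\epsilon m))))$ grid solutions.

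To compress a weighted sequence, split it into $O(\log(nd\Delta))$ blocks so that the suffixes starting in a block have hard optima within a constant factor of one another. For each block, compute constant-factor hard centers, chosen among the data, for its longest suffix. Group the points of the block by nearest center and by distance to it, up to a factor 2.

Let $x_i$ lie in a group at distance about $r$, and let $M_i$ be the weight of that group from position $i$ on. For every $x_j$ in this part of the group, $d(x_i,C)^2\le2d(x_j,C)^2+O(r^2)$. Summing with weights shows that $M_i\,d(x_i,C)^2$ is at most a constant times the hard cost of $C$ on the suffix from $i$.

By (3.3), $x_i$ thus contributes at most a fraction $s_i=O(k^mw_i/M_i)$ of the soft cost of any suffix that contains it. Moreover, $\sum_is_i=O(k^{1+m}\log^3(nd\Delta))$.

Keep $x_i$ independently with probability $\min\{1,\lambda s_i\}$, where $\lambda=\Theta(\epsilon^{-2}kd\log(nd\Delta/(\epsilon m)))$, and divide its weight by that probability. By Bernstein's inequality and a union bound, all suffix costs of all grid solutions are preserved within $1\pm\epsilon$.

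This property survives concatenation. We may therefore apply merge-and-reduce with error $\Theta(\epsilon/\log n)$ at each level. The total weight is preserved in expectation, so it stays polynomial in $n$ with high probability, as the grid argument requires. Rescaling $\epsilon$ completes the proof. □

**Corollary 7.2.** *In both the cash register and moving window models, this summary yields a $(1+\epsilon)$-approximation for fixed $m$, with quasi-polynomial time and working space at query time. For every $m$, it yields an $O(\min\{k^m,2^{O(1/m)}\log k\})$-approximation in time polynomial in the size of the summary.*
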